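\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\non}{\mathord{\sim}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\ToU}{\Rightarrow_{\mathsf{U}}}
\newcommand{\pG}{{+\partial_{\G}}}
\newcommand{\mG}{{-\partial_{\G}}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\travel}{\mathit{travel}}
\newcommand{\teach}{\mathit{teach}}
\newcommand{\Ex}{\textnormal{\textsc{Existence}}}
\newcommand{\Cr}{\textnormal{\textsc{PossibleGoal}}}

\title{The Price of Settling on a Goal:\\ A Dichotomy for Outcome Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Governatori, Olivieri, Scannapieco, Rotolo and Cristani derive the goals of an
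agent from chains of alternative outcomes and an acyclic superiority relation.
Their proof conditions can leave a goal neither proved nor refuted, even when
no rule has a premise. We determine how far this can be repaired for theories
whose rules have no premises, whose chains repeat no atom, and whose facts only
exclude goals. A \emph{settlement} is a decision on all goals that is closed
under the proof conditions. A superiority relation guarantees a settlement
exactly when it is a ranking with ties, and one is then found in linear time.
Beyond rankings, the cost depends on one easily computed number $\kappa$
attached to the relation. On every hereditary class of relations, existence of
a settlement is polynomial if $\kappa$ is bounded and NP-complete otherwise.
For every fixed relation with $\kappa>0$, showing by case analysis that a
theory of size $N$ has no settlement takes at most $N^{\kappa}$ cases, and some
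theories need $\Omega(N^{\kappa/16-3})$. This bound is unconditional. Existence
is NP-complete already with no facts and a single superiority pair.
\end{abstract}

\section{Introduction and motivation}\label{sec:intro}

The question of this paper is when an agent who ranks her alternatives can make
up her mind about all of them, and at what computational cost.

\citet{goal} extend Defeasible Logic with \emph{outcome rules}. The head of
such a rule is a chain $q_1\odot\dots\odot q_\ell$ that lists a first choice, a
plan B, and so on. The goal contributed by a chain is its first element that
survives the conflicts with other chains, and conflicts are decided by a
superiority relation, of which only acyclicity is required. Their main results
state that the logic is coherent and consistent, and that its conclusions can
be computed in linear time.

Coherence says that no goal is both proved and refuted. It does not say that
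every candidate is one or the other. In ordinary Defeasible Logic such gaps
come from cycles through the premises of rules, and a theory without these
cycles has no gaps \citep[Theorem~2.1]{embedding}. Outcome chains behave
differently. Whether a chain gets to its plan B depends on how far the other
chains get, so gaps appear with no premises at all. One would therefore like to
strengthen the logic so as to meet two requirements.

\paragraph{Desideratum 1: Decide every goal.} Each literal should be accepted or
rejected as a goal, and no application of the original proof conditions should
contradict these decisions. We call such a set of decisions a
\emph{settlement}. If there is none, the agent should find this out.

\paragraph{Desideratum 2: Keep deliberation tractable.} This should take
polynomial time, and preferably linear time.

\medskip
We classify the superiority relations for which both requirements can be met.
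We work in the fragment that isolates the chains: rules have no premises, no
atom occurs twice in a chain, and facts only state that a literal is not a
goal. For this fragment we prove the following.

\begin{itemize}
\item The original proof conditions decide every theory over a given relation
exactly when the relation is a total order. Every theory has a settlement
exactly when the relation is a ranking with ties, and a settlement can then be
computed in linear time (Theorem~\ref{thm:frontier}).

\item Each acyclic relation has a \emph{core defect} $\kappa$, which is zero
exactly for rankings. For a theory of size $N$, a settlement can be found or
excluded in time $O(N^{\kappa+2})$ (Theorem~\ref{thm:upper}).

\item Nothing other than a small $\kappa$ makes the problem easy. \emph{Every}
relation with $\kappa\ge 8k+20$ can express the $k$-clique problem. Over every
such relation, reasoning by cases needs $\Omega(N^{(k-2)/2})$ cases on some
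theories (Theorem~\ref{thm:lower}). On classes of relations closed under
deletion of rules, this gives a dichotomy between polynomial time and
NP-completeness (Theorem~\ref{thm:dich}).

\item A single superiority pair causes NP-completeness, even without facts
(Theorem~\ref{thm:onepair}). For $\kappa\ge3$, an algorithm with exponent below
$\kappa-1$ would beat exhaustive search for circuit satisfiability
(Theorem~\ref{thm:circuit}).
\end{itemize}

A second dichotomy covers a more cautious improvement of the logic, which only
tries to refute the goals that belong to no settlement.

\section{The intuition behind the lower bounds}\label{sec:intuition}

Clara is planning her summer. For the sake of her career she would like to
travel to a conference or, failing that, to teach a course. She is also tired,
so she would like not to teach or, failing that, not to travel.

\begin{example}\label{ex:deadlock}
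The superiority relation is empty and the rules are
\[
r\colon{}\ToU \travel\odot\teach,\qquad
r'\colon{}\ToU\neg\teach\odot\neg\travel .
\]
\end{example}

Her first choices are compatible, yet the logic proves neither. To prove
$\travel$ it must discard the second element of $r'$, and so it must first
prove $\neg\teach$. To prove $\neg\teach$ it must first prove $\travel$. This
gap can be filled. Clara may adopt both first choices. She may also adopt
nothing, in which case every alternative meets an opponent that it cannot beat.

Now suppose that, if she cannot rule out teaching, her tiredness makes her want
a few days away. Her budget speaks against travelling, but tiredness overrides
the budget.

\begin{example}\label{ex:paradox}
The only superiority pair is $t>s$ and the rules are
\[
r\colon{}\ToU\travel\odot\teach,\qquad
s\colon{}\ToU\neg\travel,\qquad
t\colon{}\ToU\neg\teach\odot\travel .
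\]
\end{example}

This gap cannot be filled. If $\travel$ is a goal, then $r$ never proposes
$\teach$. Hence $t$ obtains its first choice, nothing answers the attack of
$s$, and $\travel$ is not a goal. If $\travel$ is not a goal, then $r$ proposes
$\teach$ and blocks the first choice of $t$. Hence $t$ moves on, beats $s$, and
makes $\travel$ a goal.

The first example behaves like a variable and the second like a constraint.
With long chains, a few rules can hold a variable with arbitrarily many values,
and one rule can test arbitrarily many conditions. The difficulty is that the
superiority relation is given to us, need not be transitive, and fixes the
number of rules. We must therefore find the variables and the constraint inside
an arbitrary acyclic relation, and connect them so that its other pairs do not
interfere.

\section{Logic}\label{sec:logic}

A literal is an atom or a negated atom, and $\non q$ is the complement of $q$.
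A \emph{priority structure} is a finite set $R$ of rule names with an acyclic
relation $>$. If $r>s$, then $r$ is \emph{superior} to $s$ and $s$ is
\emph{inferior} to $r$. Two distinct rules are \emph{tied} if neither is
superior to the other. The structure is a \emph{ranking} if $R$ can be divided
into levels so that $r>s$ iff $r$ is on a higher level than $s$.

\begin{definition}[Goal theory]
A \emph{goal theory} $D$ over $(R,>)$ assigns to each $r\in R$ an outcome rule
$r\colon{}\ToU q_1\odot\dots\odot q_\ell$ with an empty body and a non-empty
chain in which no atom occurs twice. It may also contain facts $\neg\G q$, in
which case $q$ is \emph{vetoed}. Its \emph{size} $N$ is the total number of
literal occurrences, rules and superiority pairs.
\end{definition}

Only literals over the atoms of $D$ are considered. A proof is a sequence of
\emph{tags}: $\pG q$ says that $q$ is proved as a goal, and $\mG q$ that it is
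refuted. On goal theories, Definitions 9, 10, 13 and 14 of \citet{goal} take
the following form.\footnote{Clause (4.1.2) of their Definitions 9 and 10 also
mentions modes that conflict with the one being derived. No mode conflicts with
$\G$, and we take this part of the clause to be absent for goals. So does the
explanation preceding their Definition 9, and otherwise no plan B could ever
become a goal. An informal remark in their Section 2, and their Algorithm 2,
end both chains at an unresolved conflict, whereas the proof conditions let
both chains move on. Our results concern the proof conditions and do not use
their algorithms.}

\begin{definition}[Proof conditions]
Given the tags obtained so far, a rule containing $q$ is \emph{applicable} at
$q$ if every earlier literal of its chain has a negative tag. It is
\emph{discarded} at $q$ if some earlier literal has a positive tag.
\begin{itemize}
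\item[$(+)$] $\pG q$ may be added if $q$ is not vetoed, some rule is applicable
at $q$, and every rule containing $\non q$ is discarded at $\non q$ or is
inferior to a rule applicable at $q$.
\item[$(-)$] $\mG q$ may be added if $q$ is vetoed; or every rule containing
$q$ is discarded at $q$; or some rule $s$ is applicable at $\non q$ and every
rule $t>s$ containing $q$ is discarded at $q$.
\end{itemize}
A theory is \emph{decided} if every literal has a derivable tag. A \emph{clash}
is a pair $\pG q$, $\mG q$.
\end{definition}

\begin{definition}[Settlement]
Let $E$ be a set of literals. Under $E$, a rule \emph{reaches} a literal $q$ of
its chain if no earlier literal is in $E$. It then \emph{stops} at $q$ if
$q\in E$, and \emph{passes} $q$ otherwise. Let $\Phi_D(E)$, or simply
$\Phi(E)$, be the set of literals $q$ such that $q$ is not vetoed, some rule
reaches $q$, and every rule that reaches $\non q$ is inferior to a rule that
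reaches $q$. A \emph{settlement} is a set $E$ with $\Phi(E)=E$.
\end{definition}

We say that $E$ \emph{agrees} with $\pG q$ if $q\in E$, and with $\mG q$ if
$q\notin E$. The first part of the next proposition shows that settlements are
exactly what Desideratum~1 asks for.

\begin{prop}\label{prop:closed}
Let $D$ be a goal theory.
\begin{enumerate}
\item $E$ is a settlement iff the set of tags with which it agrees is closed
under $(+)$ and $(-)$.
\item If $E$ agrees with a set $T$ of tags, then $\Phi(E)$ agrees with every
tag obtainable from $T$ by one application of $(+)$ or $(-)$. In particular,
every settlement agrees with every derivable tag.
\end{enumerate}
\end{prop}

\begin{theorem}\label{thm:frontier}
Let $(R,>)$ be a priority structure.
\begin{enumerate}
\item All goal theories over $(R,>)$ are decided iff $>$ is a total order.
\item All goal theories over $(R,>)$ have a settlement iff $(R,>)$ is a
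ranking. For rankings, a settlement can be computed in time $O(N)$.
\end{enumerate}
In both parts the counterexamples have no facts, and chains of length at most
two.
\end{theorem}

The proofs of these statements are in Appendix~\ref{app:logic}. To go beyond
rankings, the most direct extension of the proof theory is to allow reasoning
by cases.

\begin{definition}[Case analysis]
A \emph{case analysis} is a finite binary tree. Each inner node carries a
literal $q$, and its two outgoing edges carry the assumptions $\pG q$ and
$\mG q$. A leaf is \emph{closed} if the assumptions on its branch lead to a
clash after any number of applications of $(+)$ and $(-)$. The tree is
\emph{closed} if all its leaves are.
\end{definition}

By Proposition~\ref{prop:closed}, a theory with a closed case analysis has no
settlement. The converse is part of Theorem~\ref{thm:upper}.

\section{Algorithmic results}\label{sec:results}

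We study two problems. \Ex{} asks whether a goal theory has a settlement.
\Cr{} asks whether a given literal belongs to some settlement. The proofs for
this section are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{Notation}

\begin{definition}[Core]
A \emph{bottom layer} of a priority structure is a non-empty set $W$ of
pairwise tied rules such that every rule outside $W$ is superior to every rule
in $W$. The \emph{core} is the structure that remains after deleting bottom
layers for as long as possible.
\end{definition}

A bottom layer must consist of all the rules that have no inferior, so the core
is well defined. It is empty iff the structure is a ranking.

\begin{definition}[Defect]
A rule $r$ \emph{covers} $u$ if $r>u$ and every rule inferior to $u$ is
inferior to $r$. Covering is a strict partial order, and a \emph{ladder} is a
set of rules that it orders totally. The \emph{defect} $\delta$ of $(R,>)$ is
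$|R|$ minus the largest size of a ladder. The \emph{core defect} $\kappa$ is
the defect of the core.
\end{definition}

A rule of the core covers every rule outside the core. Among the rules of the
core, covering is the same whether it is computed in the core or in $R$.

\begin{example}
If $>$ is transitive, covering coincides with $>$. Then $\delta$ is the least
number of rules whose deletion leaves a total order. Without transitivity this
is false. Take a total order $r_1>\dots>r_{2m}$ and add a rule $s$ that is
inferior to $r_{m+1},\dots,r_{2m}$ and tied with the others. Deleting $s$
leaves a total order. However, no rule of the first half covers a rule of the
second, and $\delta=\kappa=m$.
\end{example}

\subsection{The algorithm}

The procedure $\textsc{Settle}(D,K)$ takes a goal theory and a set $K$ that is
either $R$ or the core. It computes a largest ladder $r_1>\dots>r_p$ in $K$,
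and lets $X$ be the rest of $K$. A \emph{guess} chooses, for each rule of $X$,
one literal of its chain or none. For each guess the procedure does the
following.
\begin{enumerate}
\item For each rule of $X$, assume a positive tag for the chosen literal and
negative tags for the earlier ones. If none was chosen, assume negative tags
for the whole chain.
\item For $r_1,\dots,r_p$ in turn, derive tags along the chain by $(+)$ or
$(-)$, up to the first positive tag or the end of the chain.
\item Apply $(+)$ or $(-)$ once more to every literal at which a rule of $K$ is
applicable.
\end{enumerate}
The guess is abandoned as soon as a clash appears. If none appears, the
positively tagged literals are output. We shall see that Steps 2 and 3 never
get stuck, and that each output is a settlement of the theory restricted to $K$
and extends to a settlement of $D$.

\begin{theorem}\label{thm:upper}
Let $D$ be a goal theory of size $N$ whose structure has defect $\delta$ and
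core defect $\kappa$.
\begin{enumerate}
\item $D$ has at most $N^\delta$ settlements, and they can be listed in time
$O(N^{\delta+2})$.
\item In time $O(N^{\kappa+2})$ one can find a settlement or establish that
there is none.
\item If there is none, $D$ has a closed case analysis with at most $N^\kappa$
leaves.
\end{enumerate}
\end{theorem}

\subsection{Computational lower bounds}

The main lower bound holds for each priority structure separately.

\begin{theorem}\label{thm:lower}
Fix $k\ge3$ and a priority structure $(R,>)$ with defect $\delta$ and core
defect $\kappa$. Hidden constants may depend on $k$ and on the structure.
\begin{enumerate}
\item If $\delta\ge8k+4$, the $k$-clique problem on graphs with $n$ vertices
reduces in time $O(n^2)$ to \Cr{} over $(R,>)$.
\item If $\kappa\ge8k+20$, it reduces in time $O(n^2)$ to \Ex{} over $(R,>)$.
\item If $\kappa\ge8k+20$, there are goal theories over $(R,>)$, of arbitrarily
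large size $N$ and with no settlement, for which every closed case analysis has
$\Omega(N^{(k-2)/2})$ leaves.
\end{enumerate}
\end{theorem}

With $k=\lfloor(\kappa-20)/8\rfloor$, Part 3 gives the exponent $\kappa/16-3$
announced in the abstract. (For $0<\kappa<44$ that exponent is negative, and it
suffices that theories without a settlement exist.) The exponent $\kappa$ in
Theorem~\ref{thm:upper}(3) therefore has the right order of growth.

A class of priority structures is \emph{hereditary} if it is closed under
renaming and deleting rules. When a problem is restricted to a class,
membership of the input structure in the class is taken as a promise.

\begin{theorem}[Dichotomy]\label{thm:dich}
Let $\mathcal C$ be a hereditary class of priority structures. For goal
theories over members of $\mathcal C$:
\begin{enumerate}
\item \Ex{} is solvable in polynomial time if $\kappa$ is bounded on
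$\mathcal C$, and is NP-complete otherwise;
\item \Cr{} is solvable in polynomial time if $\delta$ is bounded on
$\mathcal C$, and is NP-complete otherwise.
\end{enumerate}
\end{theorem}

Unless $\mathrm P=\mathrm{NP}$, the two desiderata can thus be met on a
hereditary class exactly when its core defect is bounded. The general
reductions use vetoes, but hardness also occurs without them. Recall that a
settlement always exists when the superiority relation is empty.

\begin{theorem}\label{thm:onepair}
\Ex{} is NP-complete for goal theories with no facts and exactly one
superiority pair.
\end{theorem}

Finally, there is little room in the exponent of Theorem~\ref{thm:upper}(2).

\begin{theorem}\label{thm:circuit}
Let $k\ge2$ and $0<\varepsilon\le1$. Suppose that \Ex{} is solvable in time
$O(N^{k-\varepsilon})$ for goal theories with transitive superiority and
$\kappa=k+1$. Then satisfiability of Boolean circuits with $m$ inputs and size
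$M\ge m$ is solvable in time $2^{(1-\varepsilon/k)m}M^{O(1)}$.
\end{theorem}

\section{Summary and Related Work}\label{sec:related}

On goal theories, the logic of \citet{goal} can be made to decide every goal,
in linear time, whenever the rules are ranked. No other superiority relation
guarantees that a complete decision exists. On a hereditary class of relations,
finding one when it exists is polynomial if the core defect is bounded, and
NP-hard otherwise.

The lower bounds use no premises, beliefs, obligations or conversions, so they
apply to any treatment of the full language that yields settlements on our
fragment. The upper bounds are claimed for the fragment only. Premises can
create further cycles, and so can a repeated atom: the single rule
$\ToU a\odot\neg a$ has the two settlements $\{a\}$ and $\emptyset$. We have
not classified the structures that remain hard when vetoes are forbidden or the
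length of chains is bounded.

The closest semantic work is that of \citet{embedding}. For Defeasible Logic
without chains, they prove that an acyclic dependency graph makes a theory
decided, and that defeasible conclusions hold in all stable models of a
meta-program. Settlements and Proposition~\ref{prop:closed} adapt this
comparison between proofs and two-valued models. \citet{annotated} consider
stable and other semantics for such meta-programs, and \citet{maiernute} give
well-founded semantics for defeasible logics. The cycles in these works pass
through premises. Without chains, a theory with empty bodies is decided
whatever its superiority relation is.

Existence of a stable model of a logic program is NP-complete \citep{marek}, so
hardness for some unrestricted class of theories is to be expected. What is new
here, to our knowledge, is that outcome chains alone cause it, and that the
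superiority relations for which they do can be listed exactly. Hardness is also
known for revising the superiority relation of a defeasible theory
\citep{revision}. There one searches among modifications of the theory, while
here the theory is fixed.

The shape of a priority relation has been studied in other formalisms.
\citet{rintanen} compares total and arbitrary priorities in default logics.
\citet{bienvenu} compare acyclic, transitive and score-structured priorities
for repairs of knowledge bases, the last being close to our rankings. These
results treat particular classes of relations, whereas
Theorem~\ref{thm:dich} treats all hereditary classes and
Theorem~\ref{thm:lower} treats individual relations.

Several of our tools are borrowed. The covering relation comes from the theory
of tournaments \citep{miller}. Guessing a part of a theory so that the rest can
be propagated is the backdoor method \citep{backdoors}. The procedure in
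Lemma~\ref{lem:layer} resembles deferred acceptance \citep{gale}. The use of
complete $(k-1)$-partite graphs against tree-like proofs, in the last step of
Theorem~\ref{thm:lower}(3), follows \citet{bgl}. None of our bounds assumes the
Exponential Time Hypothesis, whose refutation was recently announced
\citep[see][]{hyperclique}.

\appendix

\section{Proofs of the statements in Section~\ref{sec:logic}}\label{app:logic}

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
Suppose that $E$ agrees with $T$. A rule applicable at $q$ then reaches $q$,
and a rule discarded at $q$ does not. Hence $(+)$ implies $q\in\Phi(E)$, and
$(-)$ implies $q\notin\Phi(E)$. Together with induction on proofs, this gives
Part 2. If $T$ contains all the tags with which $E$ agrees, these implications
become equivalences, which gives Part 1.
\end{proof}

\begin{lem}\label{lem:layer}
Let $D'$ be obtained from $D$ by deleting a bottom layer $W$. Every settlement
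$E'$ of $D'$ extends to a settlement of $D$.
\end{lem}

\begin{proof}
Call an atom \emph{old} if some rule of $D'$ reaches one of its two literals
under $E'$, and \emph{new} otherwise. All members of $E'$ have old atoms. Put a
pointer on the first literal of each chain of $W$. A literal is \emph{visited}
once a pointer has been on it. A visited literal $q$ is \emph{lost} if
\begin{itemize}
\item its atom is old and $q\notin E'$, or
\item its atom is new, and $q$ is vetoed or $\non q$ is visited.
\end{itemize}
While some pointer is on a lost literal, advance it, possibly past the end of
its chain. Lost literals remain lost. At the end, let $E$ consist of $E'$ and
the visited literals that are not lost.

The sets $E$ and $E'$ coincide on old atoms, so the rules of $D'$ reach the
same literals under both. Each rule of $W$ reaches exactly the literals that
its pointer visited. We check that $q\in\Phi_D(E)$ iff $q\in E$.

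If the atom of $q$ is new, only rules of $W$ reach $q$ or $\non q$. They are
pairwise tied, so $q\in\Phi_D(E)$ iff $q$ is visited and not lost. If a rule of
$D'$ reaches $q$, that rule is superior to all of $W$, while no rule of $W$ has
an inferior. So $q\in\Phi_D(E)$ iff $q\in\Phi_{D'}(E')=E'$. In the remaining
case a rule of $D'$ reaches $\non q$ and none reaches $q$. Then $q$ belongs
neither to $\Phi_D(E)$ nor to $E$.
\end{proof}

For each literal, keep a list of the pointers resting on it, and examine the
list when its complement is first visited. The procedure then takes time linear
in the total length of the chains of $W$. This includes marking the atoms that
are old for the next layer.

\begin{lem}\label{lem:triple}
A non-empty core contains distinct rules $r,s,t$ such that $t>s$, $r\not>s$,
$t\not>r$, and $s$ has no inferior in the core.
\end{lem}

\begin{proof}
Work inside the core, and let $M$ be the set of rules with no inferior. It is
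non-empty and pairwise tied, but it is not a bottom layer. So some $y\notin M$
fails to be superior to all of $M$. By acyclicity, choose $y$ so that none of
its inferiors outside $M$ fails in this way. Take $z\in M$ with $y\not>z$, and
take $y'$ with $y>y'$. If $y'\notin M$, then $y'>z$, and we put
$(r,s,t)=(y,z,y')$. If $y'\in M$, we put $(r,s,t)=(z,y',y)$.
\end{proof}

Here $r$ and $s$ are tied, so a non-empty core has positive defect. Thus
$\kappa=0$ exactly for rankings.

\begin{lem}\label{lem:decide}
Call a rule \emph{resolved} if it is applicable or discarded at each of its
literals. Suppose that $r$ is applicable at $q$, and that every other rule is
resolved or covered by $r$. Then $(+)$ or $(-)$ applies to $q$.
\end{lem}

\begin{proof}
If $q$ is vetoed, $(-)$ applies. Otherwise suppose that $(+)$ fails. Then some
rule $s$ containing $\non q$ is not discarded there and is inferior to no rule
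applicable at $q$. We have $s\ne r$, since chains repeat no atom, and
$r\not>s$. So $s$ is resolved, and hence applicable at $\non q$.

Let $t>s$ contain $q$. By the choice of $s$, the rule $t$ is not applicable at
$q$, and in particular $t\ne r$. Moreover $r$ does not cover $t$, because
$r\not>s$. So $t$ is resolved, and hence discarded at $q$. Therefore $(-)$
applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
\emph{Part 1.} In a total order each rule covers all weaker rules. Take the
rules from the strongest down, and use Lemma~\ref{lem:decide} to tag each chain
up to its first positive tag or its end. This resolves all rules. Every literal
then gets a tag: by Lemma~\ref{lem:decide} if some rule is applicable at it,
and by the second alternative of $(-)$ otherwise.

An acyclic relation that is not a total order has a tied pair. Give this pair
the chains of Example~\ref{ex:deadlock}, and give each other rule a fresh atom.
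One settlement consists of the fresh atoms. Another contains $\travel$ and
$\neg\teach$ as well. By Proposition~\ref{prop:closed}, $\travel$ has no
derivable tag.

\emph{Part 2.} For a ranking, start from the theory with no rules, whose
settlement is $\emptyset$. Add the levels from the top using
Lemma~\ref{lem:layer}. The levels are found by bucket sorting the rules by
their number of superiors, so the total time is $O(N)$.

If the structure is not a ranking, take $r,s,t$ from Lemma~\ref{lem:triple}.
Give them the chains of Example~\ref{ex:paradox}, and give each other rule a
fresh atom. The argument after that example uses only $t>s$, $r\not>s$ and
$t\not>r$. It shows that there is no settlement.
\end{proof}

\section{Correctness and complexity of \textsc{Settle}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Step 1 resolves the rules of $X$. When Step 2 treats $r_i$, the rules
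$r_1,\dots,r_{i-1}$ are resolved too. The rule $r_i$ covers the rest of the
ladder and all rules outside $K$. So Lemma~\ref{lem:decide} provides each tag
needed in Step 2. Afterwards all rules of $K$ are resolved, and the same lemma
applies in Step 3.

Suppose that a guess ends with a clash-free set $T$ of tags and with output
$E$. Let $D_K$ be $D$ restricted to the rules of $K$. The literals tagged in
$T$ are exactly those at which a rule of $K$ is applicable, and these are
exactly the literals that rules of $K$ reach under $E$. By Step 3, each tag of
$T$ follows from $T$ in one step in $D$.

It also follows in one step in $D_K$. For $(+)$, this is because no rule
outside $K$ is superior to a rule of $K$. For $(-)$, consider a rule of $K$
that is applicable at the literal. It is not discarded there, so the second
alternative does not occur. It is superior to all rules outside $K$, so a rule
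$s$ witnessing the third alternative belongs to $K$.

By Proposition~\ref{prop:closed}, $\Phi_{D_K}(E)$ agrees with $T$. Untagged
literals are in neither $E$ nor $\Phi_{D_K}(E)$. So $E$ is a settlement of
$D_K$, and Lemma~\ref{lem:layer} extends it to $D$ in linear time.

Conversely, let $E$ be a settlement of $D$, and guess the literals at which the
rules of $X$ stop under $E$. By Proposition~\ref{prop:closed}, $E$ agrees with
all tags produced, so there is no clash. If $K=R$, the output is $E$ itself,
because some rule stops at each member of $E$.

There are at most $N^{|X|}$ guesses. Each needs $O(N)$ applications of the
proof conditions, and each application takes time $O(N)$. The core, the
covering relation and a largest ladder (a longest path in an acyclic graph) are
computed in time $O(N^2)$. Taking $K=R$ proves Part 1, and taking the core
proves Part 2.

For Part 3, let $K$ be the core. Split on the literals of each chain of $X$ in
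order, moving to the next chain after a positive assumption or at the end of
the chain. The leaves of this tree are the guesses. If $D$ has no settlement,
every guess leads to a clash.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

We first find a suitable configuration of rules in every structure of large
defect. We then write chains that make these rules choose $k$ vertices of a
graph and test them. Finally, we add chains that exclude every failed test.

\subsection{Finding the rules}

A pair $\{a,a'\}$ is \emph{crossed} if there are \emph{witnesses}
$g,g'\notin\{a,a'\}$ with
\[
a>g,\qquad a'\not>g,\qquad a'>g',\qquad a\not>g'.
\]
A pair is \emph{loose} if it is tied or crossed.

\begin{lem}\label{lem:loose}
A structure of defect $\delta$ has at least $\delta/4$ disjoint loose pairs.
\end{lem}

\begin{proof}
Take a maximal family of disjoint loose pairs. Let $\mu$ be their number and
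$Y$ their union. The set $L=R\setminus Y$ has no tied pair, so $>$ orders it
totally. Call $a\in L$ \emph{bad} if there are $a'\in L$ and $g\in R$ with
$a>a'>g$ and $a\not>g$. In this situation $g\in Y$, since $>$ is transitive on
$L$. Moreover $a'$ is the immediate successor of $a$ in $L$. Indeed, a rule $b$
between them would satisfy $a>b$ and $a'\not>b$, and $\{a,a'\}$ would be
crossed.

Two bad rules $a>b$ cannot have the same $g$. Otherwise the successor of $b$
could serve as $a'$ for $a$, although it is not the successor of $a$. So there
are at most $2\mu$ bad rules. The other rules of $L$ form a ladder, and hence
$\delta\le4\mu$.
\end{proof}

\begin{definition}[Frame]
A \emph{$k$-frame} consists of $2k$ disjoint loose pairs and a further rule $c$
that is superior to none of their members. A \emph{full} $k$-frame has four
more distinct rules $r,s,t,h$ such that
\[
t>s,\qquad r\not>s,\qquad t\not>r,\qquad h\not>c,
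\]
and $s$ is superior to none of $r,h,c$. The witnesses of crossed pairs may be
shared, and may be other rules of the frame.
\end{definition}

\begin{lem}\label{lem:frame}
If $\delta\ge8k+4$, there is a $k$-frame. If $\kappa\ge8k+20$, there is a full
$k$-frame.
\end{lem}

\begin{proof}
In the first case Lemma~\ref{lem:loose} gives $2k+1$ disjoint loose pairs. Let
$c$ be a rule with no inferior, and keep $2k$ pairs that avoid it.

In the second case the core has $2k+5$ disjoint loose pairs. Take $r,s,t$ from
Lemma~\ref{lem:triple}. List the other rules of the core so that superiors
precede inferiors. Let $h$ be the last and $c$ the last but one, and keep $2k$
pairs that avoid these five rules.
\end{proof}

\subsection{Choosing and testing vertices}

Fix a $k$-frame and a graph on $[n]=\{1,\dots,n\}$. In the theory to be built,
the vetoed literals are exactly the negative ones. We therefore need only
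consider sets $E$ of atoms. Under such a set, inserting negative literals into
a chain does not change which of its other literals are reached. Any rule to
which the construction gives no literal receives one fresh negative literal.

A rule \emph{sends} the atom $w$ if it reaches $\neg w$. Thus $w\in\Phi(E)$ iff
some rule reaches $w$ and each sender of $w$ is inferior to a rule that reaches
$w$. Call $w$ \emph{plain} if no rule containing the literal $w$ is superior to
a rule containing $\neg w$. A plain atom is in $\Phi(E)$ iff it is reached and
not sent. So in a settlement, a rule that reaches a plain atom passes it iff
some rule sends it.

\paragraph{Registers.} A register is built from one crossed pair or from two
tied pairs, so the frame provides $k$ registers on disjoint pairs. Each
register has its own atoms. For each $v\in[n]$ it has two \emph{slots}, which
are places in two of its chains where negative literals will be inserted.

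For a crossed pair $\{a,a'\}$, the chains are
\[
a\colon\ u_1\odot\dots\odot u_n,\qquad a'\colon\ u_n\odot\dots\odot u_1 .
\]
We also put $\neg u_1\odot\dots\odot\neg u_n$ at the front of the chains of
both witnesses, which therefore always send these atoms. The slots of $v$ lie
just after $u_v$ in $a$ and in $a'$. Now $u_v\in\Phi(E)$ iff both $a$ and $a'$
reach $u_v$. It follows that $E$ and $\Phi(E)$ coincide on these atoms iff $E$
contains exactly one of them. For $x\in[n]$, the \emph{state} $x$ of the
register is the set $\{u_x\}$.

For two tied pairs $\{a,a'\}$ and $\{b,b'\}$, named so that $b\not>a$, the
chains are
\begin{align*}
a&\colon\ (u_1\odot\neg u'_1\odot\neg z_1)\odot\dots\odot
          (u_n\odot\neg u'_n\odot\neg z_n),\\
a'&\colon\ (u'_1\odot\neg u_1)\odot\dots\odot(u'_n\odot\neg u_n),\\
b&\colon\ (z_n\odot\neg z'_n)\odot\dots\odot(z_1\odot\neg z'_1)\odot\neg\ok,\\
b'&\colon\ (z'_n\odot\neg z_n)\odot\dots\odot(z'_1\odot\neg z_1).
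\end{align*}
The atom $\ok$ is shared and is not counted among the atoms of the register,
all of which are plain. The slots of $v$ lie just after $u_v$ in $a$ and just
after $z_v$ in $b$. The \emph{state} $x$ is $\{u_x,u'_x,z_x,z'_x\}$.

\begin{lem}\label{lem:register}
Every register has the following properties.
\begin{enumerate}
\item If its atoms in $E$ form the state $x$, then so do its atoms in
$\Phi(E)$. In that case it does not send $\ok$, and some slot of $v$ is reached
iff $v\ne x$.
\item In a settlement in which $\ok$ is not sent, there is an $x\in[n]$ neither
of whose slots is reached.
\end{enumerate}
\end{lem}

\begin{proof}
For a crossed pair, both parts follow from the observation above. Consider two
tied pairs in state $x$. The atoms $u_v$ and $u'_v$ are reached for $v\le x$
and sent for $v<x$. The atoms $z_v$ and $z'_v$ are reached for $v\ge x$. The
atom $z_v$ is sent for $v\ne x$, and $z'_v$ is sent for $v>x$. This gives
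Part 1.

For Part 2, the rule $b$ does not send $\ok$, so it stops at some $z_x$. Then
$z_x$ is not sent, so $a$ does not pass $u_x$. Neither slot of $x$ is reached.
\end{proof}

\paragraph{The test.} A \emph{violation} is a tuple $e=(i,v,j,v')$ with
$1\le i<j\le k$, where the vertices $v,v'$ are equal or non-adjacent. A vector
$\mathbf x\in[n]^k$ \emph{commits} $e$ if $x_i=v$ and $x_j=v'$. A vector lists
a $k$-clique iff it commits no violation.

For each violation $e=(i,v,j,v')$ take a fresh atom $w_e$. Insert $\neg w_e$ in
both slots of $v$ in register $i$ and in both slots of $v'$ in register $j$.
These four slots lie in different chains. With fresh atoms $\alpha$ and
$\beta$, give $c$ the chain
\[
c\colon\ \Bigl(\bigodot_e w_e\Bigr)\odot\neg\alpha\odot\ok\odot\neg\beta .
\]
The atoms $w_e$ and $\ok$ are plain, since $c$ is superior to no member of a
pair. Note that $c$ stops at $\ok$ iff it sends $\alpha$ but not $\beta$. The
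theory has size $O(k^2n^2+|R|^2)$ and can be written down in that time.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(1)]
Suppose that a settlement contains $\ok$. Then $c$ stops at $\ok$, so every
$w_e$ is sent and $\ok$ is not. For each register $i$ take $x_i$ from
Lemma~\ref{lem:register}(2). If $\mathbf x$ committed a violation $e$, no rule
would send $w_e$. So $\mathbf x$ lists a clique.

Conversely, for any $\mathbf x\in[n]^k$ let $E_{\mathbf x}$ consist of $\ok$
and the states $x_1,\dots,x_k$ of the registers. By
Lemma~\ref{lem:register}(1),
\begin{equation}\label{eq:intended}
\Phi(E_{\mathbf x})=E_{\mathbf x}\cup\{w_e:\mathbf x\text{ commits }e\}.
\end{equation}
If $\mathbf x$ lists a clique, $E_{\mathbf x}$ is a settlement containing $\ok$.
\end{proof}

\subsection{Excluding the failed tests}

Suppose now that the frame is full. We add chains over $\alpha$, $\beta$ and a
constant number of fresh atoms. We call all of these the \emph{filter atoms}.

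\begin{lem}\label{lem:filter}
The added chains and a set $E^*$ of filter atoms can be chosen so that:
\begin{enumerate}
\item in every settlement, $c$ sends $\alpha$ but not $\beta$;
\item if $c$ sends $\alpha$ but not $\beta$ under $E$, and the filter atoms in
$E$ form $E^*$, then the filter atoms in $\Phi(E)$ form $E^*$.
\end{enumerate}
\end{lem}

\begin{proof}
The choice depends on how $r$ and $t$ compare with $c$. In each case we
describe $\Phi$ on the filter atoms, and Part 2 follows by evaluating this
description at $E^*$. We then prove Part 1 for a settlement $E$.

\medskip\noindent\emph{Case 1: $t\not>c$ and $r\not>c$.} Put
$E^*=\{\beta,p'\}$ and
\[
r\colon\ \alpha\odot\neg p\odot\beta\odot f\odot\neg p',\qquad
t\colon\ p\odot\alpha\odot p'\odot f,\qquad
s\colon\ \neg\alpha\odot\neg f .
\]
The atoms $p,p',\beta$ are plain. We have $\alpha\in\Phi(E)$ iff $t$ reaches
$\alpha$ and $c$ does not send it. We have $f\in\Phi(E)$ iff $t$ reaches $f$.

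If $c$ does not send $\alpha$, then
\[
\alpha\in E\iff t\text{ passes }p\iff r\text{ passes }\alpha\iff\alpha\notin E,
\]
which is impossible. So $c$ sends $\alpha$, and $\alpha\notin E$. Then $r$
reaches $\beta$ and $t$ reaches $p'$. If $c$ also sent $\beta$, then $r$ would
reach $f$, and we would have
\[
f\in E\iff t\text{ passes }p'\iff r\text{ passes }f\iff f\notin E .
\]

\medskip\noindent\emph{Case 2: $t>c$.} Put $\neg f\odot\neg f'$ at the front of
the chain of $c$. Put $E^*=\{\beta,\sigma_3,p'\}$ and
\begin{align*}
s&\colon\ f\odot\neg\sigma_1\odot\alpha\odot\neg\sigma_2\odot\beta\odot
          f'\odot\neg\sigma_3,\\
r&\colon\ \sigma_1\odot\neg p\odot\sigma_2\odot\neg f\odot\sigma_3\odot\neg p',\\
t&\colon\ p\odot f\odot p'\odot f'.
\end{align*}
All filter atoms except $f$ and $f'$ are plain. We have $f\in\Phi(E)$ iff $t$
reaches $f$ and $r$ does not send it. We have $f'\in\Phi(E)$ iff $t$ reaches
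$f'$.

If $f\in E$, then $s$ stops at $f$, $r$ stops at $\sigma_1$ and $t$ stops at
$p$, so $f\notin\Phi(E)$. Hence $f\notin E$. Then $s$ sends $\sigma_1$, $r$
sends $p$, and $t$ reaches $f$. Since $f\notin\Phi(E)$, the rule $r$ sends $f$.
So $r$ passes $\sigma_2$, $s$ passes $\alpha$, and $c$ sends $\alpha$. Moreover
$r$ reaches $\sigma_3$ and $t$ reaches $p'$. If $c$ also sent $\beta$, then $s$
would reach $f'$, and we would have
\[
f'\in E\iff t\text{ passes }p'\iff r\text{ passes }\sigma_3
\iff s\text{ passes }f'\iff f'\notin E .
\]

\medskip\noindent\emph{Case 3: $t\not>c$ and $r>c$.} Put $\neg f'$ at the front
of the chain of $c$. Put $E^*=\{\beta,f'\}$ and
\[
r\colon\ f\odot\neg p\odot f',\qquad
h\colon\ f'\odot\neg\alpha,\qquad
s\colon\ \alpha\odot\neg f,\qquad
t\colon\ p\odot\beta\odot f .
\]
The atoms $\alpha,\beta,p$ are plain. We have $f'\in\Phi(E)$ iff $r$ reaches
$f'$. We have $f\in\Phi(E)$ iff $s$ does not send $f$ or $t$ reaches $f$.

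If $f\in E$, then $r$ stops at $f$, so $f'\notin E$ and $t$ stops at $p$. Then
$h$ sends $\alpha$ and $s$ sends $f$, so $f\notin\Phi(E)$. Hence $f\notin E$.
Then $r$ sends $p$ and reaches $f'$, so $f'\in E$ and $h$ does not send
$\alpha$. Since $f\notin\Phi(E)$, the rule $s$ sends $f$, and $t$ does not
reach $f$. The first fact requires $c$ to send $\alpha$. As $t$ passes $p$, the
second requires that $c$ does not send $\beta$.
\end{proof}

From now on the theory includes these chains, and $E_{\mathbf x}$ includes
$E^*$. By Lemma~\ref{lem:filter}(2), equation~\eqref{eq:intended} remains true.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(2)]
By Lemma~\ref{lem:filter}(1), every settlement contains $\ok$, and so it yields
a clique as before. By~\eqref{eq:intended}, every clique yields a settlement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(3)]
Take a graph with $d$ blocks of $k-1$ vertices, each block having one vertex of
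each of $k-1$ colours. Two vertices are adjacent iff their colours differ.
There is no $k$-clique, so the resulting theory has no settlement. Its size is
$N=\Theta(d^2)$. We show that a closed case analysis has at least $d^{k-2}$
leaves.

For a node of the tree, let $A$ be the set of vectors $\mathbf x$ such that
$E_{\mathbf x}$ agrees with the assumptions on the path to that node.

\emph{Claim. If $A\ne\emptyset$ and no single violation is committed by all
members of $A$, then the node is not a closed leaf.}
We show by induction that each tag derived from the assumptions agrees with
$E_{\mathbf x}$ for all $\mathbf x\in A$, which excludes a clash. By
Proposition~\ref{prop:closed}, a newly derived tag agrees with
$\Phi(E_{\mathbf x})$ for all $\mathbf x\in A$. A negative tag then agrees with
$E_{\mathbf x}$, because $E_{\mathbf x}\subseteq\Phi(E_{\mathbf x})$. A
positive tag cannot concern an atom $w_e$, since by~\eqref{eq:intended} all
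members of $A$ would commit $e$. So, again by~\eqref{eq:intended}, it agrees
with $E_{\mathbf x}$ too. This proves the claim.

For each literal $q$, the question whether $q\in E_{\mathbf x}$ either has a
constant answer or is a question ``$x_i=v$?''. Given a vector of blocks
$\lambda\in[d]^k$, we walk down from the root, assigning vertices to registers
on the way. Constant questions, and questions about assigned registers, are
answered truthfully. If register $i$ is unassigned, we answer ``$x_i=v$?''
positively iff $v$ lies in block $\lambda_i$ and no assigned vertex has its
colour. In that case we assign $v$ to register $i$. The walk ends as soon as
$k-2$ registers are assigned.

Before the walk ends, at least two colours are unused. An unassigned register
$i$ can still take any vertex of block $\lambda_i$ with an unused colour, since
no such vertex has been denied to it. The set $A$ is a product, so for any two
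registers some member of $A$ gives them different colours. By the claim, the
current node is not a leaf, and the walk can continue.

The walk therefore ends at a node, which is the first on its branch at which
$k-2$ registers have received a positive answer. No such node is a proper
ancestor of another. Each determines $k-2$ coordinates of $\lambda$, so at most
$d^2$ walks end there. Hence there are at least $d^{k-2}$ of these nodes, and
at least as many leaves.
\end{proof}

\subsection{The remaining theorems}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
The polynomial cases follow from Theorem~\ref{thm:upper}. Both problems are in
NP, since $\Phi(E)=E$ can be checked in polynomial time.

Suppose that $\kappa$ is unbounded on $\mathcal C$. By Lemma~\ref{lem:frame},
members of $\mathcal C$ contain full $k$-frames for every $k$. We must be able
to produce such a member in time polynomial in $k$. Describe a frame by the
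tuple $T_0=(c,r,s,t,h)$ and the tuples $T_i=(a_i,a'_i,g_i,g'_i)$, which list
the $i$th pair and its witnesses. For a tied pair put $g_i=g'_i=a_i$. Colour
each pair of indices $1\le i<j$ by the table of the equalities and superiority
pairs that hold among the thirteen entries of $(T_0,T_i,T_j)$.

There are finitely many colours. By Ramsey's theorem, some fixed colour $\chi$
occurs, as the frame varies, on monochromatic index sets of every finite size.
Take such a set of size $2k$, and delete all rules that occur neither in $T_0$
nor in its tuples. The resulting structure belongs to $\mathcal C$ and has a
full $k$-frame, because the witnesses are kept. Any two of its entries occur
together in some $(T_0,T_i,T_j)$, so it is determined up to renaming by $\chi$
and $k$. An algorithm with $\chi$ built in can write down this structure and
its frame in time polynomial in $k$.

The construction for Theorem~\ref{thm:lower}(2) now reduces the clique problem,
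with $k$ part of the input, to \Ex{} in polynomial time. For \Cr{}, use
$T_0=(c)$ and the construction for Theorem~\ref{thm:lower}(1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onepair}]
Take $4k+5$ rules whose only superiority pair is $t>s$. They form a full
$k$-frame in which all $2k$ pairs are tied, and Case 1 of
Lemma~\ref{lem:filter} applies. Let $D$ be the theory built from a graph. We
obtain $D^\circ$ by deleting all facts and adding a \emph{twin} for every rule
$z\ne s$. The twin is tied with all other rules, and its chain is that of $z$
with the negation signs removed. It suffices to show that $D^\circ$ has a
settlement iff $D$ has one.

Recall that $s$ is the only rule with a superior. Its chain is
$\neg\alpha\odot\neg f$, and $\neg f$ occurs in no other chain. Call a set $E$
\emph{tame} if it contains no negative literal except possibly $\neg f$, and no
atom that is sent under $E$ by a rule other than $s$.

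Settlements of $D$ are tame. So is every settlement $E$ of $D^\circ$. Indeed,
suppose that $z\ne s$ and its twin reach a position where they have $\neg w$
and $w$. Neither rule has a superior, so neither literal is in $E$. By
induction along the chain, the two rules reach the same positions, so this
applies to every negative literal that $z$ reaches. Finally
$\neg\alpha\notin E$, because $r$ always reaches $\alpha$.

Let $E$ be tame, and let $E^+$ be its set of atoms. The original rules reach
the same positions under $E$ as under $E^+$, and each twin reaches the same
positions as its original. An atom sent by a rule other than $s$ lies in
neither $\Phi_{D^\circ}(E)$ nor $\Phi_D(E^+)$. Any other atom is reached by a
twin only if it is reached by the original, and twins have no inferiors and
send nothing. So $\Phi_{D^\circ}(E)$ and $\Phi_D(E^+)$ have the same atoms.

Every reached negative literal other than $\neg f$ is blocked by a twin or by
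$r$. Also $\neg f\in\Phi_{D^\circ}(E)$ iff no rule reaches $f$. Hence the
settlements of $D^\circ$ are those of $D$, with $\neg f$ added when no rule
reaches $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
Pad the inputs of the circuit and split them into $k$ groups, each having
$n=2^{\lceil m/k\rceil}$ assignments. The atom $u_{i,v}$ will mean that group
$i$ has assignment $v$. An input bit of group $i$ is the NOR of the atoms
$u_{i,v}$ for which $v$ makes it false. So we obtain a circuit of $O(M)$ NOR
gates over these atoms whose output gate $y^*$ is true iff the original circuit
rejects. Each gate is named by a fresh atom, and its inputs are listed without
repetition.

Arrange the following groups of rules from strongest to weakest, each rule
being superior to all rules of the later groups:
\begin{itemize}
\item tied pairs $\{a_1,a'_1\},\dots,\{a_k,a'_k\}$, followed by $\{g\}$;
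\item for each gate $y$, taken after its inputs, $\{\rho_y\}$ and then
$\{g_y\}$;
\item $\{c\}$, and finally $\{r,s,t\}$, within which only $t>s$ holds.
\end{itemize}
This relation is transitive and has no bottom layer. A largest ladder omits $r$
and one rule of each tied pair $\{a_i,a'_i\}$, so $\kappa=k+1$.

Veto all negative literals. The chain of $g$ lists all the literals
$\neg u_{i,v}$. The other chains are as follows, where $y_1,\dots,y_l$ are the
inputs of the gate $y$:
\begin{gather*}
a_i\colon\ \bigodot_{v=1}^{n-1}(u_{i,v}\odot\neg u'_{i,v})\odot u_{i,n},\qquad
a'_i\colon\ \bigodot_{v=1}^{n-1}(u'_{i,v}\odot\neg u_{i,v}),\\
\rho_y\colon\ y_1\odot\dots\odot y_l\odot y,\qquad
g_y\colon\ \neg y,\qquad
c\colon\ y^*\odot\neg\alpha,\\
r\colon\ \alpha\odot\neg p,\qquad t\colon\ p\odot\alpha,\qquad
s\colon\ \neg\alpha .
\end{gather*}
We have $u_{i,v}\in\Phi(E)$ iff $a_i$ reaches it and $a'_i$ does not send it,
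and the atoms $u'_{i,v}$ are plain. Suppose that $E$ and $\Phi(E)$ coincide on
the atoms of group $i$. Then $a_i$ stops at some $u_{i,x}$, since it cannot
pass $u_{i,n}$. It follows that $E$ contains, among these atoms, exactly
$u_{i,x}$ and, if $x<n$, $u'_{i,x}$. Conversely, for each $x\in[n]$ this choice
makes $E$ and $\Phi(E)$ coincide on these atoms.

For a gate, $y\in\Phi(E)$ iff $\rho_y$ reaches $y$, that is, iff none of its
inputs is in $E$. So the gates evaluate the circuit, and $c$ sends $\alpha$ iff
the chosen assignment is accepted. If $c$ sends $\alpha$, leaving $\alpha$ and
$p$ out of $E$ completes a settlement. If it does not, the first contradiction
in Case 1 of Lemma~\ref{lem:filter} arises. Hence a settlement exists iff the
circuit is satisfiable.

The theory has size $nM^{O(1)}$ and is built in that time. As
$k-\varepsilon\ge1$, the total running time is
$n^{k-\varepsilon}M^{O(1)}=2^{(1-\varepsilon/k)m}M^{O(1)}$.
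\end{proof}

\end{document}
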